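# A Polyhedral Study of Integer Variable Upper Bounds with Two Divisible Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a complete linear description, in the original variables, of the single node flow polyhedron with integer variable upper bounds when the capacities take two values, one an integer multiple of the other. The integer variables may have finite or infinite upper bounds, arcs may enter or leave the node, and the node constraint may be an equation or an inequality of either sense. This extends the description of Klabjan and Nemhauser for a single capacity. Two families of inequalities with closed-form coefficients suffice. The proof builds, for every valid inequality, an explicit combination of members of these families that dominates it.

## 1 Introduction

Single node flow sets are relaxations of many mixed integer programs, and the cuts derived from them are a standard part of solvers. Their convex hulls are well understood when all arcs have the same capacity. In network design and facility location, however, capacity often comes in two sizes, with a limit on the number of units at each site. Here we describe the convex hull in this situation, provided that the smaller size divides the larger.

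Let $N=\{1,\dots,n\}$ be partitioned into incoming arcs $N^+$ and outgoing arcs $N^-$, and let

$$S_==\Big\{(y,x)\in\mathbb R^n_+\times\mathbb Z^n_+:\ \sum_{i\in N^+}y_i-\sum_{i\in N^-}y_i=b,\ \ y_i\le a_ix_i,\ \ x_i\le v_i,\ \ i\in N\Big\},$$

where $b$ is real and each $v_i$ is a positive integer or $\infty$. Replacing the equation by an inequality gives $S_\le$ and $S_\ge$. The three convex hulls are denoted by $P_=$, $P_\le$ and $P_\ge$. We assume that $a_i\in\{a,qa\}$ for all $i$, where $a>0$ and $q\ge2$ is an integer.

Padberg, Van Roy and Wolsey (1985) described the hull for binary variables, equal capacities and $N^-=\emptyset$. Klabjan and Nemhauser (2002, Theorem 11) extended this to arbitrary bounds $v$. If $N^-=\emptyset$ and all $a_i=a$, they show that $P_\le$ is given by the linear constraints of $S_\le$ and

$$\sum_{i\in C}y_i\le b-\big(b-(K-1)a\big)\Big(K-\sum_{i\in C}x_i\Big),\qquad C\subseteq N,\tag{1}$$

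where $K=\lceil b/a\rceil$. Atamtürk (2002) treats one capacity with arcs in both directions and unbounded integer variables. Wolsey and Yaman (2021) prove the conjecture that flow covers suffice for the constant capacity fixed-charge set with arcs in both directions. Agra and Constantino (2006) allow a constant variable lower bound as well. For unequal capacities, families of facets are given by Gu, Nemhauser and Savelsbergh (1999), Atamtürk (2001) and Shebalov and Klabjan (2006), and a pseudo-polynomial extended formulation by Angulo and Van Vyve (2015). Complete descriptions with several capacities are known for related sets in which flows have no individual variable upper bounds. These include knapsack sets with two weights or divisible weights, Weismantel (1996) and Pochet and Weismantel (1998), and certain continuous knapsack sets, Dash, Günlük and Wolsey (2016) and Wolsey and Yaman (2016).

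We describe $P_=$, $P_\le$ and $P_\ge$ for all $q$, $b$ and $v$. To our knowledge no explicit description was available for two capacities, even with $q=2$, binary variables and $N^-=\emptyset$. Some of our inequalities are familiar flow cover or rounding cuts; the contribution is the full list and the proof that it is complete. We do not claim that the list is minimal, and we do not treat three capacities or two capacities without divisibility.

Section 2 expresses valid inequalities through concave functions of one variable. The two families are introduced in Section 3, and Section 4 proves that they describe $P_=$ when the bounds are finite. Infinite bounds and the sets $P_\le$ and $P_\ge$ are covered in Section 5, and separation in Section 6.

### Basic Properties

After dividing $y$ and $b$ by $a$ we may assume that $a=1$. The arcs in $N_1=\{i:a_i=1\}$ are *small* and those in $N_2=\{i:a_i=q\}$ are *large*. Either set may be empty. Until Section 5 all $v_i$ are finite.

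Let $Q$ be the linear relaxation of $S_=$, which we assume to be nonempty. We write $v(C)=\sum_{i\in C}v_i$, $t^+=\max\{t,0\}$, $t^-=(-t)^+$, and

$$d=b+\sum_{i\in N^-}a_iv_i,\qquad \rho=b-\lfloor b\rfloor,\qquad \lambda=\lceil b\rceil-b .$$

Thus $0\le d\le\sum_ia_iv_i$, and either $\rho=\lambda=0$ or $\rho+\lambda=1$.

**Example.** Let $q=3$, $N^-=\emptyset$, $(a_1,a_2,a_3)=(1,3,1)$, $v=(3,2,5)$ and $b=9/2$. Then $d=9/2$ and $\rho=\lambda=1/2$. □

## 2 Valid Inequalities and Profiles

We regard arc $i$ as $v_i$ *modules* of capacity $a_i$. The *load* of a module is its flow if $i\in N^+$, and $a_i$ minus its flow if $i\in N^-$. A *loading* gives each module a load in $[0,a_i]$ so that the loads sum to $d$. A module is *empty*, *full* or *partial* according as its load is $0$, $a_i$ or neither.

A *profile* is a family $\psi=(\psi_i)_{i\in N}$ of concave functions $\psi_i:[0,a_i]\to\mathbb R$. A module of arc $i$ with load $t$ costs $\psi_i(t)$. The pair $(\psi,z)$ is *valid* if every loading has total cost at least $z$. By concavity it suffices to check the vertices of the polytope of loadings. These have at most one partial module, and we call them *basic*.

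For $(y,x)\in Q$ define, with $0/0=0$,

$$\langle\psi\rangle=\sum_{i\in N^+}\Big[x_i\psi_i\Big(\frac{y_i}{x_i}\Big)+(v_i-x_i)\psi_i(0)\Big]+\sum_{i\in N^-}\Big[x_i\psi_i\Big(a_i-\frac{y_i}{x_i}\Big)+(v_i-x_i)\psi_i(a_i)\Big].\tag{2}$$

This expression is linear and monotone in $\psi$ and concave in $(y,x)$. If $\psi_i(t)=c_i+et$ for all $i$, then $\langle\psi\rangle$ and the cost of every loading both equal $\sum_ic_iv_i+ed$.

If each $\psi_i$ is a minimum of finitely many affine functions, then $\langle\psi\rangle\ge z$ is a finite system of linear inequalities in $(y,x)$. Each of them is obtained by choosing one affine piece per arc in the first term of the bracket.

**Theorem 1.** *A point $(y,x)\in Q$ belongs to $P_=$ if and only if $\langle\psi\rangle\ge z$ for every valid pair $(\psi,z)$.*

*Proof.* ($\Longrightarrow$) At a point of $S_=$, (2) is the cost of the loading that spreads $y_i$ evenly over $x_i$ modules. Concavity extends the inequality to $P_=$.

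($\Longleftarrow$) Let $my+ux\ge z$ be valid for $S_=$. Charge a module of arc $i$ the amount $u_i+m_if$ if its flow $f$ is positive, and $\min\{0,u_i\}$ if $f=0$. As a function of the load this is concave, so it defines a profile $\kappa$.

Given a loading, let $x_i=v_i$ if $u_i<0$, and otherwise let $x_i$ count the modules with positive flow. We get a point of $S_=$ at which $my+ux$ equals the cost of the loading. Hence $(\kappa,z)$ is valid. The charge never exceeds $u_i+m_if$ and is nonpositive at $f=0$. Therefore $my+ux\ge\langle\kappa\rangle\ge z$ at the given point. □

Multiplying the node equation by $-1$ leaves $S_=$ unchanged. It replaces each load $t$ by $a_i-t$ and $d$ by $\sum_ia_iv_i-d$, and it exchanges $\rho$ and $\lambda$. We call this *reflection*. Both families below are closed under it.

## 3 Rounding and Cover Inequalities

If $\rho>0$, let $\theta$ be the profile

$$\theta_i(t)=\min\{t/\rho,\ 1,\ (a_i-t)/\lambda\}.$$

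If $\rho=0$, all terms involving $\theta$ are omitted.

### 3.1 Rounding Inequalities

Choose $C\subseteq N_1$ such that $D=(d-v(C))\bmod q$ is positive, and choose $(\eta_0,\eta_1)\in\{(0,0),(\lambda,0),(0,\rho)\}$. Let

$$\gamma=\frac{D+\eta_0-\eta_1}{q},\qquad\alpha=1-\gamma,\qquad R=\eta_0+\alpha D=\eta_1+\gamma(q-D).$$

Since $\rho\le D\le q-\lambda$, we have $\alpha,\gamma\ge0$. The *rounding profile* is

$$\psi_i(t)=\begin{cases}\alpha t+\eta_0\theta_i(t)& i\in N_1\setminus C,\\ \gamma(1-t)+\eta_1\theta_i(t)& i\in C,\\ \min\{\alpha t+\eta_0\theta_i(t),\ \gamma(q-t)+\eta_1\theta_i(t)\}& i\in N_2,\end{cases}\tag{3}$$

and $\langle\psi\rangle\ge R$ is the *rounding inequality*. The choice $(0,0)$ gives mixed integer rounding cuts, Nemhauser and Wolsey (1990), of the same kind as the residual capacity inequalities of Magnanti, Mirchandani and Vachani (1993).

The *tent* of the profile is

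$$g(t)=R-\alpha(D-t)^+-\gamma(t-D)^+,\qquad t\in\mathbb R.\tag{4}$$

It satisfies $g(0)=\eta_0$ and $g(q)=\eta_1$. For a large arc, $\psi_i$ equals $g$ on $[\rho,q-\lambda]$, vanishes at $0$ and $q$, and is affine on the two remaining intervals.

**Proposition 1.** *Rounding inequalities are valid for $P_=$.*

*Proof.* Consider a basic loading with total load $L$ on the small modules, and let $s=D+v(C)-L$. The total load on the large modules is congruent to $s$ modulo $q$. The load on $N_1\setminus C$ is at least $D-s$, and the load on $C$ is at most $v(C)-(s-D)$. So the small modules cost at least $R-g(s)$.

Suppose that a large module is partial, with load $t\in[\rho,q-\lambda]$. We need $g(t)\ge g(s)$. This is clear if $s=t$. Otherwise $s\le-\lambda$ or $s\ge q+\rho$, and by reflection we may assume the former. Since $\eta_0\le\lambda$,

$$g(s)\le\eta_0-\alpha\lambda\le\min\{\eta_0+\alpha\rho,\ \eta_1+\gamma\lambda\}\le g(t).$$

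If no large module is partial, then $s\in q\mathbb Z$. By reflection we may assume that $s\le0$, so $L\ge v(C)+D$. If $\rho=0$, the cost is at least $\alpha D=R$. If $\rho>0$, some small module has load $\rho$. When this module is outside $C$, the cost is at least $\alpha D+\eta_0=R$. When it is in $C$, the cost is at least $\alpha(D+\lambda)+\gamma\lambda=\alpha D+\lambda\ge R$. □

**Example (continued).** Both $C=\emptyset$ and $C=\{1\}$ give $D=3/2$. Take the first affine piece of $\psi_3$ and the last pieces of $\psi_1$ and $\psi_2$, and eliminate $y_3$. We obtain

$$\begin{aligned}2y_1+2y_2&\le6+3x_2&&\text{from }C=\{1\},\ (\eta_0,\eta_1)=(0,0),\\2y_1+2y_2&\le5+x_1+2x_2&&\text{from }C=\emptyset,\ (\eta_0,\eta_1)=(\lambda,0),\\2y_1+2y_2&\le3+x_1+4x_2&&\text{from }C=\{1\},\ (\eta_0,\eta_1)=(0,\rho).\end{aligned}$$

Each can be made tight at $(x_1,x_2)=(2,1)$, where $y_1$ and $x_3$ can still vary. Further tight points occur at $(3,1),(3,0)$ for the first, at $(1,1),(0,2)$ for the second, and at $(1,1),(3,0)$ for the third. Since $\dim P_==5$, all three define facets. □

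### 3.2 Cover Inequalities

This family is defined only if $\rho>0$. Choose $U\subseteq N_2$, disjoint sets $C,C'\subseteq N_1$, and integers $0\le k,k'\le q-1$ such that

$$\begin{aligned}k=0\quad&\text{or}\quad d-qv(U)-v(C)=q-\lambda-k,\\k'=0\quad&\text{or}\quad qv(U)+v(N_1\setminus C')-d=q-\rho-k'.\end{aligned}\tag{5}$$

Let $R=1+k/\lambda+k'/\rho$. The *cover profile* is defined as follows. For a small arc, $\psi_i$ is affine on $[0,\rho]$ and on $[\rho,1]$, with

$$\psi_i(0)=\begin{cases}1/\lambda& i\in C,\\0&i\notin C,\end{cases}\qquad\psi_i(\rho)=R,\qquad\psi_i(1)=\begin{cases}1/\rho& i\in C',\\0&i\notin C'.\end{cases}$$

It is concave because $\lambda\psi_i(0)+\rho\psi_i(1)\le1\le R$. For a large arc,

$$\psi_j(t)=\begin{cases}\min\{Rt/\rho,\ R,\ k'/\rho+(q-t)/\lambda\}& j\notin U,\\ \min\{k/\lambda+t/\rho,\ R,\ R(q-t)/\lambda\}& j\in U.\end{cases}$$

We call $\langle\psi\rangle\ge R$ the *cover inequality*. Note that

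$$\psi_j(t)=R-\big(t-(q-\lambda-k)\big)^+/\lambda\qquad\text{for }j\in N_2\setminus U,\ \rho\le t\le q.\tag{6}$$

Taking $k=k'=0$ and $C=C'=\emptyset$ gives $\langle\theta\rangle\ge1$.

**Proposition 2.** *Cover inequalities are valid for $P_=$.*

*Proof.* A basic loading has exactly one partial module, and its load $t$ lies in $\rho+\mathbb Z$. All costs are nonnegative. If the partial module is small, it alone costs $R$. Otherwise, by reflection, we may assume that it belongs to an arc of $N_2\setminus U$.

By (6) it costs $R-r/\lambda$, where $r=(t-q+\lambda+k)^+\le k$. Suppose that $r>0$, so that $k>0$. If a module of $U$ is empty, it costs $k/\lambda\ge r/\lambda$. If not, (5) shows that the load on $C$ is at most $d-qv(U)-t=v(C)-r$. Then at least $r$ modules of $C$ are empty, and each costs $1/\lambda$. □

**Example.** Facets with both $k$ and $k'$ positive do occur. Let $q=2$, $N_1=\{1,2,3\}$, $N_2=\{4,5\}$, $N^-=\{5\}$, $b=3/2$ and all $v_i=1$. Take $U=\{5\}$, $C=\{1\}$, $C'=\{3\}$ and $k=k'=1$. Using the node equation, one of the resulting linear inequalities can be written as

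$$4x_1+5x_2+4x_3+3x_4+3x_5+2y_3+4y_4-6y_5\ge9.$$

It is tight when $x$ indicates the support of $y$ and $2y$, written as a string of digits, is one of $21000$, $12000$, $20100$, $20010$, $00030$, $22001$, $22203$, $22034$, $20043$. These nine points are affinely independent, and $\dim P_==9$. □

## 4 The Case $a_i\in\{1,q\}$ for all $i\in N$

We now prove that the two families suffice.

**Theorem 2.** *If $a_i\in\{1,q\}$ and $v_i<\infty$ for all $i\in N$, then*

$$P_==\{(y,x)\in Q:\ (y,x)\text{ satisfies all rounding and cover inequalities}\}.$$

We dominate an arbitrary valid profile by a combination of rounding and cover profiles indexed by the level sets of its slopes. Nested level sets also carry the dual solution in the proof of Klabjan and Nemhauser (2002). With two capacities we must in addition decide which kind of inequality to use at each level.

Let $(\kappa,z)$ be valid, and call $\epsilon_i=(\kappa_i(a_i)-\kappa_i(0))/a_i$ the *slope* of arc $i$. Subtracting a profile of the form $c_i+et$ and adjusting $z$ changes neither validity nor $\langle\kappa\rangle-z$. We may therefore assume that $\kappa$ is *normalized*, meaning that

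$$\sum_{i:\epsilon_i<0}a_iv_i\le d\le\sum_{i:\epsilon_i\le0}a_iv_i,\qquad\kappa_i(0)=a_i\epsilon_i^-,\qquad\kappa_i(a_i)=a_i\epsilon_i^+ .$$

In particular $\kappa\ge0$.

For an integer $L$, let $F(L)$ be the least cost of the small modules when $L$ of them are full and the others are empty. Define $G(T)$ in the same way for the large modules. Both functions are $+\infty$ outside the possible range, and both are attained by filling modules in order of nondecreasing slope.

Let $L_0$ and $L_1$ be the numbers of small modules with negative and with nonpositive slope, and define $T_0$ and $T_1$ likewise for the large modules. Then $F$ vanishes exactly on $[L_0,L_1]$, $G$ vanishes exactly on $[T_0,T_1]$, and

$$L_0+qT_0\le d\le L_1+qT_1.\tag{7}$$

**Lemma 1.** *Let $L,T$ be integers and let $t=d-L-qT$.*

1. *If $i\in N_1$ and $0\le t\le1$, then $\kappa_i(t)\ge z-G(T)-\max\{F(L)-\kappa_i(0),\ F(L+1)-\kappa_i(1)\}$.*
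2. *If $j\in N_2$ and $0\le t\le q$, then $\kappa_j(t)\ge z-F(L)-\max\{G(T)-\kappa_j(0),\ G(T+1)-\kappa_j(q)\}$.*

*Proof.* For the first statement we may assume that all values are finite. Order the small modules by slope and fix a module of arc $i$. If it is not among the first $L$, raise its load from $0$ to $t$ in the solution attaining $F(L)$. Otherwise lower its load from $1$ to $t$ in the solution attaining $F(L+1)$. Together with the solution attaining $G(T)$ this is a loading, so it costs at least $z$. The second statement is proved in the same way. □

We often use the following fact. A continuous piecewise linear function lies below a concave function on an interval if it does so at the two endpoints and at its own breakpoints. All integrals of profiles below have step function integrands, so they are finite nonnegative combinations.

*Proof of Theorem 2.* Propositions 1 and 2 give one inclusion. Let $(y,x)\in Q$ satisfy all rounding and cover inequalities, and let $(\kappa,z)$ be valid and normalized. By Theorem 1 we must show that $\langle\kappa\rangle\ge z$. As $\kappa\ge0$, we may assume that $z>0$.

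We fix an integer $T$ and write $L^*=d-qT$. In *Case 1*, $T\in[T_0,T_1]$ can be chosen so that $L_0\le L^*\le L_1$. In *Case 2* this is impossible, and we take the largest $T\in[T_0,T_1]$ with $L^*>L_1$. By (7) it exists and satisfies $T<T_1$ and $L^*-q<L_0$.

For real $e$ let

$$C_e=\{i\in N_1:\epsilon_i\le e\},\qquad D_e=L^*-v(C_e).$$

Thus $D_e$ is a nonincreasing step function with values in $\rho+\mathbb Z$. For $t\in\rho+\mathbb Z$ let $h(t)=z-F(L^*-t)$. Summing the slopes by level sets gives

$$h(t)=z-\int_0^\infty(D_e-t)^+\,de-\int_{-\infty}^0(t-D_e)^+\,de,\tag{8}$$

where both sides may be $-\infty$. Reflection turns $\le$ into $<$ in the definition of $C_e$, which affects no integral.

**Case 1.** Here $\rho>0$, since otherwise some loading costs $0$. We have $D_e\ge\rho$ for $e<0$ and $D_e\le-\lambda$ for $e\ge0$.

Let $\Gamma=G(T-1)$ and $\Gamma'=G(T+1)$. Let $U$ consist of the large arcs with negative slope if $\Gamma>0$, and of those with nonpositive slope if $\Gamma=0$. Since $\Gamma>0$ forces $T=T_0$ and $\Gamma'>0$ forces $T=T_1$, we have

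$$\kappa_j(0)\ge\Gamma\ \ (j\in U),\qquad\kappa_j(q)\ge\Gamma'\ \ (j\in N_2\setminus U),\qquad v(U)=T\ \text{ unless }\Gamma=\Gamma'=0.\tag{9}$$

Lemma 1 gives $\kappa_i(\rho)\ge z$ for $i\in N_1$. Applied with $T$ and with $T-1$, it gives for $j\in N_2\setminus U$

$$\kappa_j(t)\ge h(t)\quad(t=\rho,\rho+1,\dots,q-\lambda),\qquad\kappa_j(q-\lambda)\ge z-\Gamma.\tag{10}$$

For $\omega>0$ let $\bar k_\omega=(q-\lambda-D_{-\omega/\lambda})^+$. Put $k_\omega=\bar k_\omega$ if $\lambda^{-1}\int_0^\omega\bar k_\tau\,d\tau\le\Gamma$, and $k_\omega=0$ otherwise. Then $k_\omega\in\{0,\dots,q-1\}$ is nonincreasing in $\omega$, and by (8)

$$\lambda^{-1}\int_0^\infty k_\omega\,d\omega=\min\{\Gamma,\ z-h(q-\lambda)\}.\tag{11}$$

Define $k'_\omega$ in the same way from $(q-\rho+D_{\omega/\rho})^+$, with $\rho$ and $\Gamma'$ in place of $\lambda$ and $\Gamma$.

Let $\psi^\omega$ be the cover profile given by $U$, $C=C_{-\omega/\lambda}$, $C'=N_1\setminus C_{\omega/\rho}$, $k_\omega$ and $k'_\omega$, and let $R_\omega\ge1$ be its right-hand side. Condition (5) holds, because $v(U)=T$ whenever $k_\omega$ or $k'_\omega$ is positive. Choose $\bar\omega$ with $\int_0^{\bar\omega}R_\omega\,d\omega=z$, and let $\phi=\int_0^{\bar\omega}\psi^\omega d\omega$. Then $\langle\phi\rangle\ge z$, so it suffices to show that $\phi\le\kappa$.

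For a small arc, $\phi_i(\rho)=z\le\kappa_i(\rho)$. The arc lies in $C$ only if $\omega\le\lambda\kappa_i(0)$, and in $C'$ only if $\omega\le\rho\kappa_i(1)$. Hence $\phi_i\le\kappa_i$ at $0$ and $1$ as well.

For $j\in N_2\setminus U$ we have $\phi_j(0)=0$, $\phi_j(\rho)=z=h(\rho)$ and $\phi_j(q)\le\Gamma'$. With $t_\omega=q-\lambda-k_\omega$, (6) gives

$$\phi_j(t)=z-\lambda^{-1}\int_0^{\bar\omega}(t-t_\omega)^+d\omega,\qquad\rho\le t\le q.$$

The remaining breakpoints are therefore among the points $t_\tau$ with $0<\tau<\bar\omega$.

If $k_\tau>0$, then $t_\omega=D_{-\omega/\lambda}$ for $\omega\le\tau$. At $t=t_\tau$, larger values of $\omega$ contribute nothing, either here or in (8) with $e=-\omega/\lambda$. So $\phi_j(t_\tau)=h(t_\tau)$. If $k_\tau=0$, then $t_\tau=q-\lambda$, and (11) gives $\phi_j(t_\tau)=\max\{z-\Gamma,\ h(q-\lambda)\}$.

By (9) and (10), $\phi_j\le\kappa_j$. The arcs of $U$ follow by reflection, which settles Case 1.

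**Case 2.** Now $G(T)=G(T+1)=0$, and $0<D_e<q$ for all $e$ near $0$. Let $\Gamma=G(T-1)$ and $\Gamma'=G(T+2)$. Reflection exchanges $\Gamma$ and $\Gamma'$ and replaces the argument $t$ of $h$ by $q-t$. For every large arc $j$, Lemma 1 applied with $T$, $T+1$ and $T-1$ gives

$$\begin{gathered}\kappa_j(t)\ge h(t)\qquad(t=\rho,\rho+1,\dots,q-\lambda),\\ \kappa_j(\rho)\ge h(q+\rho)-\Gamma',\qquad\kappa_j(q-\lambda)\ge h(-\lambda)-(\Gamma-\kappa_j(0))^+.\end{gathered}\tag{12}$$

We first truncate the slopes. For $\bar\alpha,\bar\gamma\ge0$ and real $t$ let

$$\bar g(t)=z-\int_0^{\bar\alpha}(D_e-t)^+de-\int_{-\bar\gamma}^0(t-D_e)^+de .$$

For $t\le\rho$ this does not depend on $\bar\gamma$, and for $t\ge q-\lambda$ it does not depend on $\bar\alpha$. We may thus choose $\bar\alpha$ and $\bar\gamma$ independently as the largest numbers satisfying, respectively,

$$\begin{aligned}&D_e>0\ \text{ for }e<\bar\alpha,&&\bar g(0)\ge0,&&\bar g(\rho)\ge h(q+\rho)-\Gamma',\\&D_e<q\ \text{ for }e>-\bar\gamma,&&\bar g(q)\ge0,&&\bar g(q-\lambda)\ge h(-\lambda)-\Gamma.\end{aligned}\tag{13}$$

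These numbers exist, since each row holds at $0$ and defines a closed set, which is bounded by its first two conditions. By the maximality of $\bar\alpha$, at least one of the following holds.

- (a) $D_e\le-\lambda$ for all $e>\bar\alpha$, and hence $\bar g=h$ at $-\lambda$ and at $\rho$.
- (b) $\bar g(0)=0$.
- (c) $\bar g(\rho)=h(q+\rho)-\Gamma'$.

The reflected alternatives hold for $\bar\gamma$.

Let $E=(-\bar\gamma,\bar\alpha)$. The function $\bar g$ is concave, with slope $\bar\alpha$ to the left of $\rho$ and slope $-\bar\gamma$ to the right of $q-\lambda$. Its breakpoints are among the $D_e$ with $e\in E$. Since $D_e$ is monotone, $\bar g(D_e)=h(D_e)$ for $e\in E$, and $\bar g(D_0)=z$.

For a small arc let $\hat\epsilon_i$ be the point of $[-\bar\gamma,\bar\alpha]$ nearest to $\epsilon_i$, and let $\ell_i(t)=\hat\epsilon_i^-(1-t)+\hat\epsilon_i^+t$. Comparing endpoints shows that $\ell_i\le\kappa_i$.

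**Claim 1.** *If $\rho>0$ and $i\in N_1$, then*
$$\kappa_i(\rho)-\ell_i(\rho)\ge\max\{0,\ \bar g(-\lambda)+\lambda\hat\epsilon_i,\ \bar g(q+\rho)-\rho\hat\epsilon_i\}.$$

By reflection it suffices to treat the second term, that is, to prove $\kappa_i(\rho)\ge\bar g(-\lambda)+\hat\epsilon_i^+$. Lemma 1 gives $\kappa_i(\rho)\ge\min\{h(\rho),\ h(-\lambda)+\epsilon_i^+\}$. Since $D_e\ge\rho$ for $e<\bar\alpha$, (8) gives $h(\rho)\ge h(-\lambda)+\bar\alpha$. Hence $\kappa_i(\rho)\ge h(-\lambda)+\hat\epsilon_i^+$, which settles (a). The reflected form of this bound shows that $\kappa_i(\rho)\ge h(q+\rho)$.

Under (b), $\bar g(-\lambda)+\hat\epsilon_i^+=\hat\epsilon_i^+-\lambda\bar\alpha\le\rho\hat\epsilon_i^+\le\kappa_i(\rho)$. Under (c), $\bar g(-\lambda)+\hat\epsilon_i^+\le\bar g(\rho)\le h(q+\rho)\le\kappa_i(\rho)$.

**Claim 2.** *If $j\in N_2$, then $\kappa_j\ge\bar g$ on $[\rho,q-\lambda]$.*

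At the breakpoints of $\bar g$ this follows from (12). It also holds at $\rho$ under (a) or (c), again by (12), and at $0$ under (b). By reflection it holds at $q-\lambda$ or at $q$. So it holds on an interval containing $[\rho,q-\lambda]$.

**Claim 3.** *If $\Delta=\bar g(-\lambda)-\bar g(q-\lambda)$ is positive, then $\bar g(-\lambda)=h(-\lambda)$ and $\Delta\le\Gamma$.*

We have $\bar g(\rho)\ge\bar g(0)\ge\bar g(-\lambda)>\bar g(q-\lambda)\ge\bar g(q)\ge\bar g(q+\rho)\ge h(q+\rho)$. As $\bar g(q)\ge0$, both (b) and (c) fail. Thus (a) holds, and the last condition in (13) gives $\Delta\le\Gamma$.

We now construct the dominating combination. We will choose a number $\pi\ge0$ and, for each $e\in E$, a positive multiple $\langle\psi^e\rangle\ge R_e$ of a rounding or cover inequality. They will have the following two properties.

First, there are $\alpha_e,\gamma_e\ge0$ with sum $1$ such that, up to a multiple of $\theta_i$, the function $\psi^e_i(t)$ equals $\gamma_e(1-t)$ for $i\in C_e$ and $\alpha_et$ for $i\in N_1\setminus C_e$. Second, the tents $g_e$ defined by (4) from $R_e,\alpha_e,\gamma_e,D_e$ satisfy

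$$\pi+\int_Eg_e(t)\,de=\bar g(t)\tag{14}$$

at $t=0$ and $t=q$.

Suppose that such a choice has been made, and let $\phi=\pi\theta+\int_E\psi^ede$. Each side of (14) is an affine function minus $\int_E(t-D_e)^+de$, so (14) holds for all $t$. In particular $\int_E\alpha_e\,de=\bar\alpha$. The set $\{e\in E:i\in C_e\}$ has length $\bar\alpha-\hat\epsilon_i$, so for a small arc the affine part of $\phi_i$ has slope $\hat\epsilon_i$. Thus

$$\phi_i=c_i+\ell_i+\sigma_i\theta_i$$

for some constants $c_i$ and $\sigma_i$. Evaluating at $1$ for $i\in C_0$ and at $0$ for the other small arcs, we get

$$\sum_{i\in N_1}c_iv_i=\int_E\big[\alpha_ev(C_0\setminus C_e)+\gamma_ev(C_e\setminus C_0)\big]de=\int_E\big[R_e-g_e(D_0)\big]de=\pi+\int_ER_e\,de-z .$$

Consequently $\langle\phi\rangle\ge z+\sum_{i\in N_1}c_iv_i$. To conclude that $\langle\kappa\rangle\ge z$, it remains to verify that

$$\sigma_i\le\kappa_i(\rho)-\ell_i(\rho)\quad(i\in N_1),\qquad\phi_j\le\kappa_j\quad(j\in N_2).\tag{15}$$

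If every $\psi^e$ is a rounding profile, the second condition is automatic. Indeed, $\phi_j$ then equals $\bar g$ on $[\rho,q-\lambda]$, vanishes at $0$ and $q$, and is affine on the remaining intervals, so Claim 2 applies.

Write $p_0=\bar g(0)\ge0$, $p_1=\bar g(q)\ge0$ and $w=\bar\alpha+\bar\gamma$.

*Case 2.1: $\rho=0$.* There are loadings of cost $F(L^*)$ and $F(L^*-q)$, so $h(0),h(q)\le0$. Each of (a), (b), (c) now gives $p_0=0$, and likewise $p_1=0$. Take $\pi=0$ and, for every $e$, the rounding profile of $C_e$ with $(\eta_0,\eta_1)=(0,0)$. Then (14) holds and all $\sigma_i$ are zero, so (15) holds.

*Case 2.2: $\rho>0$ and $-\rho w\le p_0-p_1\le\lambda w$.* Let

$$\pi=(\rho p_0+\lambda p_1-\rho\lambda w)^+,\qquad e_1=\bar\alpha-\frac{p_0-\pi}{\lambda},\qquad e_2=-\bar\gamma+\frac{p_1-\pi}{\rho}.$$

The assumption gives $\pi\le\min\{p_0,p_1\}$. Hence $-\bar\gamma\le e_2\le e_1\le\bar\alpha$, with $e_1=e_2$ if $\pi>0$.

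Use the rounding profile of $C_e$ with $(\eta_0,\eta_1)=(0,\rho)$ for $e<e_2$, with $(\lambda,0)$ for $e>e_1$, and with $(0,0)$ in between. Then (14) holds at $0$ and $q$, and

$$\sigma_i=\pi+\lambda(\hat\epsilon_i-e_1)^++\rho(e_2-\hat\epsilon_i)^+ .$$

This equals $\bar g(-\lambda)+\lambda\hat\epsilon_i$ if $\hat\epsilon_i\ge e_1$, equals $\bar g(q+\rho)-\rho\hat\epsilon_i$ if $\hat\epsilon_i\le e_2$, and is $0$ otherwise. Claim 1 gives (15).

*Case 2.3: $\rho>0$ and $p_0-p_1\notin[-\rho w,\lambda w]$.* By reflection assume that $p_0-p_1>\lambda w$. Then $\Delta=p_0-p_1-\lambda w>0$, and Claim 3 gives $\Gamma\ge\Delta>0$. So $U=\{j\in N_2:\epsilon_j<0\}$ satisfies $v(U)=T$, and $\kappa_j(0)\ge\Gamma$ for $j\in U$.

For $e\in E$ let $k_e=q-\lambda-D_e\in\{0,\dots,q-1\}$. From $p_1=p_0+q\bar\alpha-\int_E(q-D_e)\,de$ we get $\int_Ek_e\,de\ge\Delta$. Choose $e_1\le\bar\alpha$ with $\int_{-\bar\gamma}^{e_1}k_e\,de=\Delta$, and let $\pi=p_1$.

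For $e>e_1$ use the rounding profile of $C_e$ with $(\eta_0,\eta_1)=(\lambda,0)$. For $e\le e_1$ use $\lambda$ times the cover profile given by $U$, $C=C_e$, $C'=\emptyset$, $k=k_e$ and $k'=0$. These data satisfy (5), and

$$R_e=\lambda+k_e,\qquad\alpha_e=0,\qquad\gamma_e=1,\qquad g_e(t)=\min\{\lambda+k_e,\ q-t\}.$$

The left side of (14) is $p_1$ at $q$ and $p_1+\lambda w+\Delta=p_0$ at $0$, as required.

For both kinds of profile, the multiple of $\theta_i$ on a small arc is $g_e(0)-\lambda$ if $i\in C_e$, and $g_e(0)$ otherwise. Hence $\sigma_i=p_0-\lambda(\bar\alpha-\hat\epsilon_i)=\bar g(-\lambda)+\lambda\hat\epsilon_i$, and Claim 1 applies.

For $j\in N_2\setminus U$, the function $\phi_j$ again equals $\bar g$ on $[\rho,q-\lambda]$, vanishes at $0$ and $q$, and is affine on the remaining intervals. So Claim 2 applies.

Finally let $j\in U$. For $e\le e_1$, the function $\psi^e_j$ equals $k_e$ at $0$ and is constant, equal to $R_e$, on $[\rho,q-\lambda]$. Thus $\phi_j(0)=\Delta\le\kappa_j(0)$ and $\phi_j(q)=0$. The breakpoints of $\phi_j$ are among $\rho$, $q-\lambda$ and the $D_{e'}$ with $e_1<e'<\bar\alpha$. At $\rho$ and at these $D_{e'}$ we have $g_e=R_e$ for all $e\le e_1$, so $\phi_j=\bar g\le\kappa_j$ there. At the last breakpoint, Claim 3 and (12) give

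$$\phi_j(q-\lambda)=\bar g(q-\lambda)+\Delta=h(-\lambda)\le\kappa_j(q-\lambda).$$

This establishes (15) and the theorem. □

## 5 Extensions

We now allow $I=\{i:v_i=\infty\}$ to be nonempty. Replace every infinite bound by the same multiple $M$ of $q$, and call the resulting hull $P^M_=$. The numbers $D$ in Section 3.1 do not depend on $M$, and the equations in (5) are linear in $M$. Therefore the finite list of rounding and cover profiles, with their right-hand sides, is the same for all sufficiently large $M$.

Call a profile in this list *admissible* if $\psi_i(0)=0$ for $i\in I\cap N^+$ and $\psi_i(a_i)=0$ for $i\in I\cap N^-$. For such a profile, $M$ does not appear in (2).

**Theorem 3.** *Let $a_i\in\{1,q\}$ for all $i\in N$, and let each $v_i$ be finite or infinite.*

1. *$P_=$ is described by the linear constraints of $S_=$ and the inequalities of the admissible profiles.*
2. *Add a small incoming arc $0$ with $v_0=\infty$. Then $P_\le$ is described by the linear constraints of $S_\le$ and the inequalities of the admissible profiles of the enlarged instance, with the term of arc $0$ in (2) replaced by $\mu y_0$. Here $y_0$ denotes the slack of the node constraint and $\mu$ is the right derivative of $\psi_0$ at $0$.*
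3. *The same holds for $P_\ge$, with arc $0$ outgoing and $\mu$ equal to minus the left derivative of $\psi_0$ at $1$.*

*Proof.* The set $P_=$ is the increasing union of the sets $P^M_=$, so the admissible inequalities are valid. Conversely, fix a point of $Q$ that satisfies them. For any other profile in the list, all terms of (2) are nonnegative for large $M$, and one of them tends to infinity with $M$. By Theorem 2 the point lies in $P^M_=$ for large $M$. This proves the first statement.

The sets $P_\le$ and $P_\ge$ are projections of the hulls $P_=$ of the enlarged instances. The node equation determines $y_0$. For an admissible profile, the term of arc $0$ is nondecreasing in $x_0$ by concavity, and it equals $\mu y_0$ for all large $x_0$. So a feasible $x_0$ exists exactly when the stated inequalities hold. □

If $N_2=\emptyset$ and $\rho>0$, only Case 1 occurs in the proof of Theorem 2, and there $\kappa\ge z\theta$. Hence $\langle\theta\rangle\ge1$ is the only inequality needed. For $P_\le$ with $N^-=\emptyset$ it reads

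$$\sum_{i\in N}\min\Big\{\frac{y_i}\rho,\ \frac{x_i-y_i}\lambda\Big\}+\frac{b-\sum_{i\in N}y_i}{\rho}\ge1 .$$

Choosing the second term of the minimum on $C$ gives (1), so we recover the description of Klabjan and Nemhauser (2002).

For $P_\ge$, which they left open, the same choice gives $\sum_{i\notin C}y_i+\rho\sum_{i\in C}x_i\ge\rho\lceil b\rceil$. This special case belongs to the constant capacity theory completed by Wolsey and Yaman (2021), and we do not claim it as new.

If $N^-=\emptyset$, Theorem 3 also describes $P_\le$ and $P_=$ when some arcs share one capacity and all others are uncapacitated. Indeed, any $a_i\ge b$ can be replaced by a common integer $q\ge\max\{b,2\}$ without changing the feasible set.

## 6 Separation

The proof of Theorem 2 is constructive, and this gives exact separation within the two families.

**Proposition 3.** *Let $a_i\in\{1,q\}$ and $v_i<\infty$ for all $i$, and let $b$ be rational. Given a rational point of $Q$, one can in polynomial time find a violated rounding or cover inequality, or conclude that the point lies in $P_=$.*

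*Proof.* By the proof of Theorem 1, minimizing a linear function over $S_=$ amounts to finding a cheapest basic loading. Enumerate the arc that holds the partial module, including the possibility that there is none. The remaining variables are the load of that module and the number of full modules on each arc, and the cost is linear in them.

It is enough to require that the two total numbers of full small and full large modules be integral, since the numbers on individual arcs are then integral at a vertex. A mixed integer program with two integer variables is solvable in polynomial time, Lenstra (1983).

For rational polytopes of polynomial vertex encoding length, polynomial optimization implies polynomial separation, Grötschel, Lovász and Schrijver (1988). If the point is not in $P_=$, we thus obtain a violated valid inequality, and from it a valid pair $(\kappa,z)$ with $\langle\kappa\rangle<z$. The proof of Theorem 2 dominates this pair using $O(n)$ profiles. They are found by sorting the slopes and solving a constant number of piecewise linear equations in one variable. At least one of their inequalities is violated. □
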